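# A Matrix Can Be Rescaled Positive Definite Exactly When It Is Uniformly Stable under Heterogeneous Diffusion in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a square real matrix $M$, consider the system $\partial_tu_i=\operatorname{div}(a_i(x)\nabla u_i)-(Mu)_i$ with no-flux boundary conditions on a smooth bounded domain of dimension at least two. We show that the supremum of its growth rate over all positive coefficients $a_i(x)$ equals the infimum of those $t$ for which some positive diagonal matrix $D$ makes $D(M+tI)$ positive definite. Thus the classical sufficient condition for stability under diffusion is also necessary for stability that is uniform in the coefficients. The result fails in one dimension. In dimension at least two, we also determine which nonsingular Lotka–Volterra systems with a positive equilibrium can have stationary patterns, and we characterize uniform exponential stability of nonlinear systems in an invariant box by separable convex Lyapunov functions.

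## 1. Introduction

Which stable reactions can be destabilized by diffusion? If no positive diagonal matrix $D$ makes $DM$ positive definite, is some system built from $M$ actually unstable, or has a convenient test merely failed? We study both questions for the system

$$\text{(RD):}\qquad \partial_tu_i=\operatorname{div}(a_i(x)\nabla u_i)+f_i(u),\qquad i=1,\dots,n,$$

with no flux through the boundary. Here $-M$ is the Jacobian of $f$ at an equilibrium.

Barker, Berman and Plemmons [2] characterized the existence of such a $D$ by duality. Hu [9] wrote the problem as an infinite system of linear inequalities and gave a column generation algorithm for it. Instability caused by diffusion was discovered by Turing [18]. For constant $a_i$ it leads to the strong stability of Cross [5], which is weaker than the existence of $D$; see [19] and [20] for later work. The existence of $D$, and related conditions, have served as sufficient conditions for stability or spatial uniformity in [1], [8], [14], [15], and with variable coefficients in [17]. Instability for given variable coefficients, or for given networks on which different species use different links, was studied in [3], [10], [16]. To our knowledge no converse to the sufficient condition was known. The closest result in spirit is the exactness of diagonal scalings against arbitrary norm-bounded time-varying operators (Megretski and Treil [13]). The operators available here are much more special: they are local, isotropic and independent of time.

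We prove the converse on every smooth bounded domain of dimension at least two. Section 2 collects notation and known facts. In Section 3 we turn a dual solution of the rescaling problem into destabilizing coefficients, find the exact worst growth rate, and obtain stationary patterns. Section 4 shows that neither constant coefficients nor one space dimension would suffice. Section 5 proves the corresponding converse for nonlinear systems in an invariant box.

## 2. Notation and Preliminaries

A real $n\times n$ matrix $M$ is *positive definite* if $x^TMx>0$ for $x\ne0$; symmetry is not required. Following [9], $M$ *can be rescaled positive definite* if $DM$ is positive definite for some positive diagonal $D$. Define

$$\sigma(M)=\inf\{t: M+tI\text{ can be rescaled positive definite}\}.$$

The set in braces is an open half-line. Hence $M$ can be rescaled positive definite exactly when $\sigma(M)<0$.

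We write $D(x)$ for the diagonal matrix with diagonal $x$, $e$ for the vector of ones, $|x|$ for the Euclidean norm, and $\|M\|$ for the operator norm. A *box* is a product of compact intervals. The vector $[x]_\delta$ is obtained by rounding each component of $x$ toward zero to a multiple of $\delta$.

Throughout, $\Omega\subset R^N$ is a bounded connected open set with smooth boundary. Lebesgue measure is normalized so that $\Omega$ has measure one, and $\|\cdot\|_r$ is the norm of $L^r(\Omega)$.

A *medium* is an $n$-tuple $a=(a_1,\dots,a_n)$ of positive continuous functions on $\bar\Omega$. The equation $-\operatorname{div}(a_i\nabla v)=G$ always includes the no-flux condition. It means that $v\in H^1(\Omega)$ and $\int a_i\nabla v\cdot\nabla\psi=\int G\psi$ for all $\psi\in H^1(\Omega)$.

A complex number $\lambda$ is an *eigenvalue in the medium $a$* if some $u\neq0$ satisfies

$$\text{(EV):}\qquad \operatorname{div}(a_i\nabla u_i)-(Mu)_i=\lambda u_i,\qquad i=1,\dots,n.$$

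The operator in (EV) is a bounded perturbation of a nonpositive self-adjoint operator with compact resolvent. Its eigenvalues therefore have a largest real part $s(M,a)$, the *growth rate*. We call $M$ *stable in $a$* if $s(M,a)<0$.

**Fact 1** ([2]; compare [9, Lemma 2]). $M$ cannot be rescaled positive definite if and only if some nonzero real matrix $V$ with $n$ rows satisfies $(MVV^T)_{ii}\le0$ for all $i$.

Indeed, such a $V$ exists exactly when the convex hull of $\{D(u)Mu:|u|=1\}$ meets the nonpositive orthant, and a rescaling corresponds to a hyperplane strictly separating the two sets.

**Fact 2.** Let $0\ne u\in L^2(\Omega;\mathbb C^n)$ and let $t$ be real. If $\operatorname{Re}\int\bar u_i((M+tI)u)_i<0$ for every $i$ with $u_i\ne0$, then $t<\sigma(M)$.

Indeed, the inequalities persist when $t$ is increased slightly. Adding them with arbitrary positive weights excludes every rescaling.

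**Fact 3** (Lieberman [12, Theorem 2], special case). Let $\mathcal A(x,\xi)$ be smooth on $\bar\Omega\times R^N$, with values in $R^N$, and let $r\ge0$. Suppose that $\partial_\xi\mathcal A$ is symmetric with eigenvalues between two positive multiples of $(1+|\xi|)^r$, and that $|\partial_x\mathcal A|\le C(1+|\xi|)^{r+1}$. If $G$ is bounded, every bounded weak solution $v\in W^{1,r+2}(\Omega)$ of $-\operatorname{div}\mathcal A(x,\nabla v)=G$ with zero conormal flux belongs to $C^1(\bar\Omega)$.

**Fact 4.** If $N\geq 2$, there are a continuous $\rho:S^{N-1}\to(0,\infty]$ and a diffeomorphism $\Theta$ of $\{r\theta:\theta\in S^{N-1},\ 0\le r<\rho(\theta)\}$ onto an open subset of $\Omega$ of full measure.

For convex $\Omega$ these are polar coordinates. In general, give $\Omega$ a complete Riemannian metric and take the exponential map at a point, up to the cut locus (see, e.g., [11, Chapter 10]).

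## 3. The Construction and its Consequences

Diffusion carries a substance out of every set on which its concentration exceeds a given level. In a steady state the reaction must replace this loss. We first express this requirement in finite terms.

A *configuration* is a pair $(z,F)$ of $R^n$-valued random vectors on a finite probability space. We think of $z$ as the concentrations and of $F$ as the production rates. It is *admissible* if $\mathbb EF=0$ and, for every $i$ and $t$,

$$\mathbb E\,[F_i\,1_{\{z_i>t\}}]>0\quad\text{whenever}\quad 0<\mathbb P(z_i>t)<1 .$$

Fact 1 supplies only one inequality for each $i$. Averaging over a ball turns it into one for each level $t$.

**Lemma 1.** If $\sigma(A)>0$, there is an admissible configuration $(z,-Az)$ with $\mathbb Ez=0$ and $z\not\equiv0$.

**Proof.** Let $\epsilon=\sigma(A)$, and take $V$ from Fact 1 for $A+\epsilon I$. Let $\xi=V\theta$, where $\theta$ is uniformly distributed in the unit ball of the appropriate dimension.

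Suppose the $i$-th row $v^i$ of $V$ is nonzero. The $i$-th row of $-AV$ has the form $\kappa_iv^i+y^i$, where $\kappa_i\ge\epsilon$ and $y^i\perp v^i$. The orthogonal map that fixes $v^i$ and negates its orthogonal complement preserves the law of $\theta$. Hence

$$\mathbb E[-(A\xi)_i\mid\xi_i]=\kappa_i\xi_i .$$

Let $S$ be the event that $\xi_i$ lies in a given upper half-line, with $0<\mathbb P(S)<1$. Put $\Delta(Y)=\mathbb E[Y\mid S]-\mathbb E[Y\mid S^c]$. If the endpoint of the half-line is nonnegative, then

$$\mathbb E[\xi_i\mid S]\ge \mathbb E[\xi_i\mid\xi_i>0]=\mathbb E|\xi_i|,\qquad \mathbb E[\xi_i\mid S^c]\le0 .$$

The other case is symmetric, so always $\Delta(\xi_i)\ge\mathbb E|\xi_i|>0$.

Let $z=[\xi]_\delta$. It takes finitely many values and has mean zero. For small $\delta$ it is not identically zero, and for all such $i$ and $S$,

$$\Delta(-(Az)_i)\ge\epsilon\,\mathbb E|\xi_i|-2\sqrt n\,\delta\|A\|>0 .$$

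Each event $\{z_i>t\}$ of probability strictly between 0 and 1 is such an $S$. Also $\mathbb E[Y1_S]=\mathbb P(S)\mathbb P(S^c)\Delta(Y)$ when $\mathbb EY=0$. This gives the required inequalities. If $v^i=0$, then $z_i=0$ and there is nothing to check. □

Next we realize an admissible configuration in $\Omega$. We need to do so for all production rates near $F$, since the true rates will depend on the solution.

**Theorem 1.** Let $N\ge2$. Let $(z,F)$ be admissible, on a space of $m$ points with probabilities $p_1,\dots,p_m>0$, and let $B$ be the smallest box containing the values of $z$. There are a number $c>0$ and a partition of $\Omega$ into sets of measures $p_k$, by which we regard $z$ and $F$ as step functions on $\Omega$, with the following property.

For $R,\eta>0$, put

$$\mathcal G=\Big\{G\in L^\infty(\Omega;R^n):\int G=0,\ \|G\|_\infty\le R,\ \|G-F\|_1\le c\Big\}.$$

There are a continuous $w:\bar\Omega\to B$, equal to $z$ outside a set of measure at most $\eta$, and a continuous map $T:\mathcal G\to C(\bar\Omega;R^n)$ with relatively compact range, such that every $v=T(G)$ satisfies:

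(1) $\int v=\int w$ and $\|v-w\|_\infty\le\eta$;

(2) $-\operatorname{div}(a_i\nabla v_i)=G_i$ for all $i$, in some medium $a$ depending on $G$.

**Proof.**

*Step 1. The partition.* Use Fact 4. To a Borel set of directions in $S^{N-1}$, assign the measure of the image under $\Theta$ of the sector over it. This is a probability measure, and it has no atoms because $N\ge2$. Divide the sphere into sets of measures $p_k$. The images of their sectors partition $\Omega$ up to a null set.

Choose $c>0$ so that all the positive expectations in the definition of admissibility are at least $3c$. We construct $w$ and $T$ one component at a time. Fix $i$, and from now on write $w,v,G$ for $w_i,v_i,G_i$. Let $t_0<\dots<t_\ell$ be the values of $z_i$, and let $H_j=\{x:z_i(x)\ge t_j\}$ for $1\le j\le\ell$.

*Step 2. Nested walls.* The complement of $H_j$ is, up to a null set, the image of the sector over a set $A_j\subset S^{N-1}$, and $A_1\subset\dots\subset A_\ell$. Smooth the indicators of these sets with a common nonnegative kernel to get $0\le b_1\le\dots\le b_\ell\le1$. Choose a smooth $\gamma$ with $0<\gamma<\rho$ such that $\Theta(\{r\theta:r<\gamma(\theta)\})$ has nearly full measure. Put

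$$\gamma_j=\gamma\,\big((1-\epsilon)b_j+\epsilon j/\ell\big),\qquad U_j=\Theta(\{r\theta:r<\gamma_j(\theta)\}).$$

Since $0<\gamma_1<\dots<\gamma_\ell<\rho$, the boundaries $\partial U_j$ are disjoint smoothly embedded spheres in $\Omega$. They are connected because $N\ge2$. By dominated convergence, the symmetric difference of $U_j$ and $\Omega\setminus H_j$ can be given arbitrarily small measure.

Let $d_j$ be the signed distance to $\partial U_j$, negative in $U_j$. For small $\delta$, the *walls* $W_j=\{|d_j|<\delta\}$ are disjoint tubular neighborhoods in $\Omega$ on which $d_j$ is smooth. Make the choices so that, for each $j$, the union of $W_j$ and the above symmetric difference has measure at most $\min\{\eta/(nm),\,c/R\}$.

Call $\psi$ a *step across $W_j$* if $0\le\psi\le1$, $\psi=0$ on $U_j\setminus W_j$, and $\psi=1$ outside $U_j\cup W_j$. It equals $1_{H_j}$ outside the small set just described. Hence the $i$-th component $G$ of any member of $\mathcal G$ satisfies

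$$\text{(a)}\qquad \int G\psi\ge 3c-c-c=c .$$

Take a smooth nondecreasing $\chi$ equal to 0 on $(-\infty,-\delta/2]$ and to 1 on $[\delta/2,\infty)$. Define

$$w=t_0+\sum_{j=1}^{\ell}(t_j-t_{j-1})\,\chi(d_j).$$

This function is smooth, has values in $[t_0,t_\ell]$, and equals $z_i$ outside a set of measure at most $\eta/n$.

*Step 3. The coefficient.* For an integer $q>N$, put

$$g=|\nabla w|^2+\frac1q,\qquad b(v)=\frac12\Big(1+\frac{|\nabla v|^2}{g}\Big).$$

Let $v$ minimize

$$\frac1q\int b(v)^q-\int Gv\qquad\text{subject to } v\in W^{1,2q}(\Omega),\ \int v=\int w .$$

On this affine space the functional is strictly convex and coercive, so $v$ exists and is unique. It is bounded by Morrey's inequality. As $\int G=0$, its Euler equation is

$$-\operatorname{div}(a_i\nabla v)=G,\qquad a_i=b(v)^{q-1}/g .$$

Fact 3, with $r=2q-2$, shows that $a_i$ is continuous on $\bar\Omega$, and it is clearly positive. By density the equation holds for all test functions in $H^1$. This gives (2).

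Since $b(w)\le1$, comparison with $w$ gives

$$\text{(b)}\qquad 0\le\int b(v)^q\le1+q\int G(v-w).$$

Let $\beta=\|b(v)\|_q$. We have $|\nabla v|^2\le2g\,b(v)$, so (b) and Poincaré's inequality give $\beta^q\le Cq(1+\sqrt\beta)$. Here and below, $C$ is independent of $q$ and $G$. Thus $\beta$ is bounded, and

$$\text{(c)}\qquad \int b(v)^q\le Cq,\qquad \|\nabla v\|_{2q}\le C .$$

In particular, all the minimizers lie in a bounded subset of $W^{1,2N}$, which is relatively compact in $C(\bar\Omega)$. For fixed $q$, weak lower semicontinuity and uniqueness of the minimizer show that $G\mapsto v$ is continuous.

*Step 4. Convergence.* It remains to prove that $\|v-w\|_\infty\to0$ as $q\to\infty$, uniformly in $G$. Suppose not. Then along some sequence $q\to\infty$, with data $G^q$, the minimizers $v^q$ converge uniformly, and weakly in $W^{1,2N}$, to a function $v\ne w$ with $\int v=\int w$.

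For $\epsilon>0$, (c) shows that the integral of $b(v^q)$ over $\{b(v^q)>1+\epsilon\}$ is at most $Cq(1+\epsilon)^{1-q}$, which tends to zero. Since $|\nabla v^q|^2=g\,(2b(v^q)-1)$, every measurable $S\subset\Omega$ satisfies

$$\int_S|\nabla v|^2\le\liminf\int_S|\nabla v^q|^2\le(1+2\epsilon)\int_S|\nabla w|^2 .$$

Therefore $|\nabla v|\le|\nabla w|$ almost everywhere.

The function $y=w-v$ is locally Lipschitz, and its gradient vanishes outside the sets $\{|d_j|\le\delta/2\}$. It is thus constant on each of the two connected collars $\{\delta/2<\pm d_j<\delta\}$. In $W_j$ we have $\nabla w=|\nabla w|\nabla d_j$, so

$$\nabla y\cdot\nabla d_j\ge|\nabla w|-|\nabla v|\ge0 .$$

Hence $y$ is nondecreasing along the outward normals crossing $W_j$. Let $\kappa_j\ge0$ be its value on the outer collar minus its value on the inner collar. Because $\Omega$ is connected,

$$y=\text{constant}+\sum_j\kappa_j\psi_j,$$

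where $\psi_j$ is a step across $W_j$. By (a) and (b),

$$c\sum_j\kappa_j\le\int G^qy\le\frac1q+R\,\|v^q-v\|_\infty\longrightarrow0 .$$

So $y$ is constant. Its integral is zero, whence $v=w$, a contradiction. We now define $T$ componentwise by Step 3, with one sufficiently large $q$. □

**Comments on the construction.**

(1) Each species has its own nested walls, and the walls of different species may cross. The species can therefore pass through the same regions in different orders. This is impossible on an interval.

(2) Obtaining a coefficient from a variational problem with a large exponent is the method used by Evans and Gangbo [6] for mass transfer. Thin regions of low diffusivity were used for scalar equations by Fusco and Hale [7]. In three dimensions, Camar-Eddine and Seppecher [4] showed that diffusions can approximate general nonlocal couplings.

(3) If the algorithm of [9], applied to $A+\epsilon I$ with $\epsilon>0$, ends with an unbounded linear program, it yields $\sum_k y_kD(u^k)(A+\epsilon I)u^k=0$ with $0\ne y\ge0$. The vectors $\sqrt{y_k}\,u^k$ can serve as the columns of $V$ in the proof of Lemma 1.

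We now make the production rate agree with the reaction. A *steady state* of (RD) means a time-independent solution that is continuous on $\bar\Omega$.

**Lemma 2.** Let $N\ge2$ and $\sigma(A)>0$.

(1) For $f(u)=-Au$, (RD) has a nonconstant steady state in some medium.

(2) If $A$ is nonsingular, there is $\delta>0$ such that the same holds for every continuous $f$ with $|f(u)+Au|\le\delta$ on $\{|u|\le2\}$. The steady state takes its values in that ball.

**Proof.** Take $(z,F)=(z,-Az)$ from Lemma 1, scaled so that its box $B$ lies in the unit ball. Apply Theorem 1 with $R=2+4\|A\|$. Choose $\eta\le1/4$ so that $24\eta\|A\|\le c$ and $6\eta$ is smaller than the $L^1$ distance from $z$ to the constants. In case (1) put $\delta=0$. In case (2) take $\delta=\min\{1,\,c/4,\,\eta/\|A^{-1}\|\}$.

Let $\mathcal U$ be the closed ball of radius $4\eta$ about $w$ in $C(\bar\Omega;R^n)$. Every $u\in\mathcal U$ satisfies $|u|\le2$ and $\|u-z\|_1\le6\eta$, so it is nonconstant. Moreover $G(u)=f(u)-\int f(u)$ belongs to $\mathcal G$, since

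$$\|G(u)\|_\infty\le R,\qquad \|G(u)-F\|_1\le2(\delta+6\eta\|A\|)\le c .$$

Define

$$\Phi(u)=T(G(u))-\int w+A^{-1}\int\big(f(u)+Au\big),$$

omitting the last term in case (1). We have $|\int w|\le2\eta$ because $\int z=0$, and the last term has norm at most $\eta$. Thus $\Phi$ maps $\mathcal U$ continuously into a compact subset of itself. By Schauder's theorem it has a fixed point $u$.

Integrate the equation $u=\Phi(u)$. In case (1) this gives $\int u=0$, and in both cases it gives $\int f(u)=0$. Hence $G(u)=f(u)$. Since $u$ differs from $T(G(u))$ by a constant, it is a steady state in the medium supplied by Theorem 1. □

The following is our main result.

**Theorem 2.** Let $N\ge2$ and let $M$ be any square real matrix. A real number $\lambda$ is an eigenvalue with a nonconstant eigenfunction in some medium if and only if $\lambda<\sigma(M)$. Moreover,

$$\sup_a s(M,a)=\sigma(M),$$

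and the following hold.

(1) $M$ can be rescaled positive definite if and only if $\sup_a s(M,a)<0$.

(2) $M$ is stable in every medium if and only if all eigenvalues of $M$ have positive real part and $M+\epsilon I$ can be rescaled positive definite for every $\epsilon>0$.

**Proof.** If $\lambda<\sigma(M)$, then $\sigma(M+\lambda I)>0$, and Lemma 2(1) gives a nonconstant solution of (EV).

Conversely, let $u$ be a nonconstant solution of (EV), where $\lambda$ may be complex. Integration gives $(M+\lambda I)\int u=0$, so we may replace $u$ by $u-\int u$. Every nonzero component is then nonconstant, and satisfies

$$\int\bar u_i((M+\lambda I)u)_i=-\int a_i|\nabla u_i|^2<0 .$$

By Fact 2, $\operatorname{Re}\lambda<\sigma(M)$.

The eigenvalues with a constant eigenfunction $x$ are exactly those of $-M$, in every medium. If $D(M+tI)$ is positive definite, then

$$(t-\operatorname{Re}\lambda)\,\bar x^TDx=\operatorname{Re}\,\bar x^TD(M+tI)x>0 .$$

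So these eigenvalues satisfy $\operatorname{Re}\lambda\le\sigma(M)$. All the assertions follow. □

**Remark 1.** The resolvent of the operator in (EV) depends continuously in norm on $a\in C(\bar\Omega;R^n)$. Hence the formula for the supremum, and statements (1) and (2), remain true if only smooth media are allowed. Note also that the answer does not depend on the size or shape of $\Omega$.

The same number decides the existence of stationary patterns in Lotka–Volterra systems.

**Theorem 3.** Let $N\ge2$ and let $M$ be nonsingular.

(1) Suppose $f$ is $C^1$ near $u^*$, $f(u^*)=0$, $f'(u^*)=-M$ and $\sigma(M)>0$. Then for every $\epsilon>0$, (RD) has in some medium a nonconstant steady state with $\|u-u^*\|_\infty<\epsilon$.

(2) Let $f_i(u)=u_i(r_i-(Mu)_i)$, and suppose $u^*=M^{-1}r$ is positive. Then (RD) has a nonconstant strictly positive steady state in some medium if and only if $\sigma(M)>0$.

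**Proof.** (1) For small $t>0$, Lemma 2(2) applies to $v\mapsto f(u^*+tv)/t$. If $v$ is the resulting steady state, take $u=u^*+tv$.

(2) Let $u$ be such a steady state. Put $\mu=\int u$ and $\tilde u=u-\mu$. Testing the $i$-th equation with $1-\mu_i/u_i$ gives

$$\int\tilde u_i(M\tilde u)_i=-\mu_i\int a_i\frac{|\nabla u_i|^2}{u_i^2}.$$

So $\sigma(M)>0$ by Fact 2.

Conversely, we have $f'(u^*)=-D(u^*)M$. If $D(u^*)M+\epsilon I$ can be rescaled positive definite, so can $M+\epsilon D(u^*)^{-1}$, and hence so can $M+(\epsilon/\min_iu_i^*)I$. Therefore $\sigma(M)>0$ implies $\sigma(D(u^*)M)>0$, and (1) applies. □

**Summary.** Let $N\ge2$, and let the eigenvalues of $M$ have positive real part. If $\sigma(M)<0$, all media are stable with a common rate. If $\sigma(M)=0$, all media are stable but there is no common rate. If $\sigma(M)>0$, some medium has a positive real eigenvalue. We give no bound on the ratio $\max a_i/\min a_i$ that is needed, and we do not assert that the steady states of Theorem 3 are stable.

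## 4. Examples and the One-Dimensional Case

**Example 1.** Constant coefficients can miss an arbitrarily strong instability. For an integer $j\ge2$, let $k=4j^2$ and

$$M=\begin{pmatrix}1&-k&0\\0&1&k\\1&-k&1\end{pmatrix},\qquad V=\begin{pmatrix}2j&-2j\\1&0\\-1/(4j)&1\end{pmatrix}.$$

The diagonal of $(M+(j-1)I)VV^T$ is $(0,\ 0,\ \tfrac1{16j}-\tfrac12)$. By Fact 1, $\sigma(M)\ge j-1$.

In a constant medium $a$, the eigenvalues are those of the matrices $-(M+\kappa D(a))$, where $\kappa\ge0$ runs over the Neumann eigenvalues of $-\Delta$. An eigenvalue with nonnegative real part and imaginary part $\omega$ would give $x_1,x_2,x_3\ge1$ with

$$(x_1+\mathrm i\omega)\big((x_2+\mathrm i\omega)(x_3+\mathrm i\omega)+k^2\big)=k^2 .$$

The squared modulus of the left side exceeds $(1+\omega^2)((k^2-\omega^2)^2+2k^2)$, which is at least $k^4$. So $M$ is stable in every constant medium. Yet for $N\ge2$, every real $\lambda<j-1$ is an eigenvalue in some medium.

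**Example 2.** Let

$$M_0=\begin{pmatrix}1&-3&0\\5&1&2\\2&0&1\end{pmatrix},\qquad b^1=(1,1,-2)^T,\qquad b^2=(1,-1,0)^T .$$

Then $u^TM_0u=(e^Tu)^2$, $M_0b^1=(-2,2,0)^T$ and $M_0b^2=(4,4,2)^T$. It follows that $2D(b^1)M_0b^1+D(b^2)M_0b^2=0$, and so $\sigma(M_0)=0$.

**Theorem 4.** There is $\gamma>0$ such that $s(M_0,a)\le-2\gamma$ for every medium on every bounded interval. Consequently $M_0-\gamma I$ has growth rate at most $-\gamma$ in all one-dimensional media and in all constant media. On every $\Omega$ with $N\ge2$, it has a positive eigenvalue in some medium.

**Proof.** We first construct a nonlinear substitute for a diagonal rescaling. For $J\in R^3$ put

$$P=\frac{J_2-J_1}4,\qquad Q=\frac{J_3}2,\qquad S=J_3-\frac{J_1+J_2}4,$$

$$Z=2Q-S+2\operatorname{sgn}(S)\min\{|S|,|P|\}.$$

On the first coordinate axis $Z=P$, on the second $Z=-P$, and on the third $Z=P=0$. Define

$$X(J)=\tfrac12(P+Z,\ P-Z,\ 0)^T,$$

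$$Y(J)=X(J)-\big(X_1(0,J_2,J_3)+X_2(J_1,0,J_3)\big)e .$$

The map $Y$ is Lipschitz. The values on the axes show that $Y_i(J)=0$ whenever $J_i=0$. Hence

$$\text{(d)}\qquad |Y_i(J)|\le C|J_i|,\qquad Y\cdot b^1=P,\qquad Y\cdot b^2=Z .$$

All constants in this proof are independent of the interval and the medium.

Let $u\in H^1$ be real. Suppose the fluxes $J_i=a_iu_i'$ belong to $H^1$, vanish at both endpoints, and satisfy $J'=M_0u+\zeta$. We claim that

$$\text{(e)}\qquad \|u\|_2\le C\|\zeta\|_2 .$$

Write $u=y_1b^1+y_2b^2+y_3e$. Since $J_iu_i'\ge0$, integration by parts gives

$$\text{(f)}\qquad \sum_i\int|J_i||u_i'|+9\|y_3\|_2^2=-\int\zeta\cdot u\le\|\zeta\|_2\|u\|_2 .$$

Put $E=|y_3|+|\zeta|$, and regard $P,Q,S,Z,Y$ as functions of $x$ through $J(x)$. Almost everywhere,

$$P'=y_1+O(E),\qquad Q'=y_2+O(E),\qquad S'=O(E).$$

The function $\operatorname{sgn}(S)\min\{|S|,|P|\}$ is 1-Lipschitz in each variable, so $|Z'-2y_2|\le2|y_1|+O(E)$. Also $|Y'|\le C(|u|+|\zeta|)$. By (d),

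$$Y'\cdot u\ge y_1^2+2y_2^2-2|y_1y_2|-C|u|E\ge c_0|u|^2-C'|u|E$$

with $c_0>0$. On the other hand, (d) and (f) give

$$\int Y'\cdot u=-\int Y\cdot u'\le C\|\zeta\|_2\|u\|_2 .$$

Thus $\|u\|_2\le C(\|\zeta\|_2+\|y_3\|_2)$. Since $\|y_3\|_2^2\le\|\zeta\|_2\|u\|_2$ by (f), this proves (e). Applying (e) to the real and imaginary parts of an eigenfunction shows that every eigenvalue satisfies $|\lambda|\ge1/C$.

Now let $u=y_1b^1+y_2b^2+y_3e$ be a complex eigenfunction with $\|u\|_2=1$. For each $i$,

$$\text{(g)}\qquad \int\bar u_i((M_0+\lambda I)u)_i=-\int a_i|u_i'|^2 .$$

Summing gives

$$\operatorname{Re}\lambda=-9\|y_3\|_2^2-\sum_i\int a_i|u_i'|^2,\qquad |\operatorname{Im}\lambda|\le\|M_0\|.$$

Suppose the first assertion fails. Then along a sequence of intervals, media and eigenfunctions, $\operatorname{Re}\lambda\to0$. So $\|y_3\|_2$ and the right sides of (g) tend to zero. Along a subsequence, $\lambda\to\mathrm i\omega$ with $\omega\ne0$, and

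$$\int|y_1|^2\to\alpha,\qquad\int|y_2|^2\to\beta,\qquad\int\bar y_1y_2\to\Gamma,\qquad 6\alpha+2\beta=1 .$$

In the limit, the third equation of (g) gives $\Gamma=\mathrm i\omega\alpha$. The first then reads

$$4\Gamma-2\bar\Gamma-2\alpha+4\beta+\mathrm i\omega(\alpha+\beta)=0 .$$

Its imaginary part is $\omega(7\alpha+\beta)=0$, a contradiction.

Finally, every eigenvalue in a constant medium also occurs on an interval, since each $\kappa\ge0$ is a Neumann eigenvalue of some interval. The last assertion follows from Theorem 2, because $\sigma(M_0-\gamma I)=\gamma$. □

## 5. Rescaling a Nonlinear System

For nonlinear $f$, we replace the linear functions $d_iu_i$ by increasing functions $h_i'(u_i)$. The condition on them is again an infinite system of linear inequalities, and it is again necessary.

Let $K=\prod_i[\alpha_i,\beta_i]$, where $\alpha_i<0<\beta_i$. Let $f$ be $C^1$ near $K$, with $f(0)=0$. Call $K$ *invariant* if $f_i\ge0$ on the face $u_i=\alpha_i$ and $f_i\le0$ on the face $u_i=\beta_i$, for every $i$.

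In that case, measurable initial data with values in $K$ have a unique global weak solution with values in $K$, in every medium. To see this, compose $f$ with the nearest point projection onto $K$, solve the resulting globally Lipschitz problem, and test with $(u_i-\beta_i)_+$ and $(\alpha_i-u_i)_+$.

**Theorem 5.** Let $N\ge2$, let $f$ and $K$ be as above, and let $K$ be invariant. The following are equivalent:

(1) There are $c>0$ and functions $h_i\in C^2[\alpha_i,\beta_i]$, with $h_i(0)=h_i'(0)=0$ and $h_i''>0$, such that

$$\sum_ih_i'(u_i)f_i(u)\le-c|u|^2\qquad\text{for all }u\in K .$$

(2) There are $C,\gamma>0$ such that, in every medium, every solution of (RD) with values in $K$ satisfies $\|u(t)\|_2\le C\exp(-\gamma t)\|u(0)\|_2$ for $t\ge0$.

**Proof.** Assume (1). Then

$$\frac d{dt}\int\sum_ih_i(u_i)=-\sum_i\int a_ih_i''(u_i)|\nabla u_i|^2+\int\sum_ih_i'(u_i)f_i(u)\le-c\|u\|_2^2 .$$

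On $K$, the function $\sum_ih_i(u_i)$ lies between two positive multiples of $|u|^2$. This gives (2).

Now assume (2). Let $L$ be a Lipschitz constant of $f$ on $K$, and put $M=-f'(0)$.

*Step 1.* There is $\epsilon>0$ such that every admissible configuration with $z$ taking values in $K$ satisfies

$$\text{(h)}\qquad \|F-f(z)\|_2\ge2\epsilon\|z\|_2 .$$

Indeed, suppose (h) fails for a given $\epsilon$, so that $z\ne0$. Theorem 1, with $G=F$ and small $\eta$, gives a medium and a function $v$ with $-\operatorname{div}(a_i\nabla v_i)=F_i$ and $\|v-z\|_2\le\epsilon\|z\|_2$. Let $u$ solve (RD) in this medium with $u(0)=z$, and let $y(t)=\|u(t)-v\|_2$. Then

$$\tfrac12(y^2)'\le\int(f(u)-F)\cdot(u-v)\le\big(Ly+(L+2)\epsilon\|z\|_2\big)\,y .$$

By Gronwall's inequality,

$$\|u(t)-z\|_2\le\epsilon\big(1+(1+(L+2)t)\exp(Lt)\big)\|z\|_2 .$$

Fix $t$ with $C\exp(-\gamma t)\le1/2$. If $\epsilon$ is small enough in terms of $L$ and $t$, this contradicts (2). Fix such an $\epsilon$.

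*Step 2.* The matrix $M$ can be rescaled positive definite. Otherwise $\sigma(M-\epsilon I)>0$, and Lemma 1 gives an admissible configuration $(z,-Mz+\epsilon z)$. Its positive multiples are admissible. Since $f(u)=-Mu+o(|u|)$, a sufficiently small multiple violates (h).

*Step 3.* Suppose (1) fails. Let $\tilde K$ be the closure of $\{(u,u/|u|):0\ne u\in K\}$. This compact space is $K\setminus\{0\}$ with a sphere of directions $\theta$ attached at the origin. For functions $\varphi_i\in C^1[\alpha_i,\beta_i]$ with $\varphi_i(0)=0$, the function

$$\Psi_\varphi(u)=|u|^{-2}\sum_i\varphi_i(u_i)f_i(u)$$

extends continuously to $\tilde K$. Its value on the attached sphere is $-\theta^TD(\varphi'(0))M\theta$.

The functions $\Psi_\varphi$ with all $\varphi_i'>0$ form a convex set. By assumption it misses the open cone of strictly negative continuous functions on $\tilde K$. The separation theorem gives a probability measure $\mu$ on $\tilde K$ with $\int\Psi_\varphi\,d\mu\ge0$ for all these $\varphi$. By passage to the limit, the same holds whenever all $\varphi_i'\ge0$.

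Let $D(d)$ be a rescaling from Step 2, and take $\varphi_i(t)=d_i\delta\tanh(t/\delta)$. As $\delta\to0$, $\Psi_\varphi$ tends boundedly to zero on $K\setminus\{0\}$. On the attached sphere it is strictly negative and independent of $\delta$. So $\mu$ gives that sphere no mass.

Define $d\nu=|u|^{-2}d\mu$ on $K\setminus\{0\}$. Then $\int|u|^2d\nu=1$, and $\nu$ is finite outside every neighborhood of the origin. Approximating step functions by a single $\varphi_i$, with the others zero, gives

$$\text{(i)}\qquad \int_{\{u_i\ge t\}}f_i\,d\nu\ge0\quad\text{and}\quad\int_{\{u_i\le-t\}}f_i\,d\nu\le0\qquad\text{for all } i \text{ and all } t>0 .$$

*Step 4.* Let $z^1,\dots,z^m\in K$ be the nonzero values of $[u]_\delta$ whose preimages $C_k$ have positive measure $\nu_k=\nu(C_k)$. These measures are finite. Add the point $z^0=0$, with a weight $\nu_0>0$ to be chosen. Put

$$F^k=\epsilon z^k+\frac1{\nu_k}\int_{C_k}f\,d\nu\quad(k\ge1),\qquad F^0=-\frac1{\nu_0}\sum_{k\ge1}\nu_kF^k .$$

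With probabilities proportional to $\nu_0,\dots,\nu_m$, this configuration is admissible. Its total production is zero by the choice of $F^0$. For $0\le t<\max_kz_i^k$, (i) gives

$$\sum_{k:\,z_i^k>t}\nu_kF_i^k\ge\epsilon\sum_{k:\,z_i^k>t}\nu_kz_i^k>0 .$$

For $\min_kz_i^k\le t<0$, (i) likewise makes the sum over $z_i^k\le t$ negative, so the complementary sum is positive.

By Jensen's inequality and the triangle inequality,

$$\Big(\sum_k\nu_k|F^k-f(z^k)|^2\Big)^{1/2}\le\epsilon\Big(\sum_k\nu_k|z^k|^2\Big)^{1/2}+L\Big(\int|u-[u]_\delta|^2d\nu\Big)^{1/2}+\sqrt{\nu_0}\,|F^0| .$$

As $\delta\to0$, dominated convergence shows that the middle term tends to zero and that $\sum_k\nu_k|z^k|^2\to1$. For fixed $\delta$, the last term tends to zero as $\nu_0\to\infty$. Thus (h) fails for small $\delta$ and large $\nu_0$. This contradiction proves (1). □
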